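\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the Hardness of $q$-Majority Illusion for $q>\frac12$:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a two-coloured social network is under illusion if most of its neighbours have the colour that is globally in the minority. Grandi, Lisowski, Ramanujan and Turrini proved that, for every rational $q\in(\frac12,1]$, it is NP-complete to decide whether a network can be coloured so that at least a $q$-fraction of its agents are under illusion. We give a one-page proof of this theorem, assuming only the NP-hardness of \textsc{Vertex Cover}. A separate short reduction reproves their results on eliminating illusion by adding or removing edges, for every rational $q\in(0,1)$.
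\end{abstract}

\section{Introduction}

People judge how popular an opinion is by looking at their acquaintances, and the sample they get can be badly skewed. A minority with many connections may look like a majority to most members of a network, or even to all of them. \citet{lerman} named this effect \emph{majority illusion}. Figure~\ref{fig:example} shows it on twelve agents.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,
  rn/.style={rectangle,draw,fill=red!45,minimum size=9pt,inner sep=0pt},
  bn/.style={circle,draw,fill=blue!60!black,minimum size=9pt,inner sep=0pt}]
\foreach \i/\a in {1/45,2/135,3/225,4/315}{
  \node[rn] (r\i) at (\a:0.7) {};
  \node[bn] (x\i) at ({\a-16}:1.6) {};
  \node[bn] (y\i) at ({\a+16}:1.6) {};
  \draw (x\i)--(r\i)--(y\i);}
\draw (r1)--(r2)--(r3)--(r4)--(r1) (r1)--(r3) (r2)--(r4);
\end{tikzpicture}
\caption{The red agents (squares) are a third of the network, but a majority of every neighbourhood.}\label{fig:example}
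\end{figure}

\citet{grandi22} asked how hard it is to recognise the networks in which a fraction $q$ of the agents can be misled in this way, and proved NP-completeness for every rational $q\in(\frac12,1]$. Their proof encodes 3-SAT with variable gadgets of eleven nodes and clause gadgets of sixteen nodes, which settles $q=1$. It reaches smaller $q$ by appending disjoint edges. The appended nodes can themselves be under illusion, so a colouring might give up illusion inside the gadgets and regain it outside. Excluding this takes a further counting argument (their Lemma~5), about colourings that violate the gadgets in arbitrary ways.

\paragraph{Our contribution.}
We prove the same theorem with one construction for all $q\in(\frac12,1]$, in which this trade cannot happen. Our network has $n$ nodes, and all but exactly $\lceil qn\rceil$ of them are isolated. An isolated node is never under illusion, so every other node has to be. We therefore never count the agents under illusion in a partly successful colouring. The isolated nodes do allow a larger minority, but a single cycle, which is forced to take the minority colour, uses up the extra allowance. The variable and clause gadgets also disappear: we reduce from \textsc{Vertex Cover}, and each edge is checked by one node of degree three.

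\citet{grandi22} also proved that three versions of illusion elimination are NP-complete for every rational $q\in(0,1)$. We add a short argument, independent of the first, that covers all three.

\paragraph{Other related work.}
Three lines of research are close to this paper.

\emph{Detecting illusion.}
Several of our ingredients come from \citet{grandi22}: a clique forced to be red by pendant nodes, components forced to be entirely red, and the choice of a padding size by maximality. They also use isolated nodes, in their elimination proofs, to secure the global majority. Later versions of their work \citep{grandi23,grandi25} add parameterised results and hardness for bipartite, planar and bounded-degree networks. \citet{schierreich} prove W[1]-hardness for several structural parameters. We do not reprove these refinements.

\emph{Signed total domination.}
A colouring in which every node has mostly red neighbours is known as a signed total dominating function \citep{henning}. Minimising its number of red nodes is known to be NP-hard \citep{harris,liang}. Our Lemma~\ref{lem:core} is a direct proof of that fact, on instances with the proportions that the padding needs. Like the reduction of \citet{reddy} for closed neighbourhoods, it produces a split graph.

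\emph{Eliminating illusion.}
\citet{grandi25} prove W[1]-hardness for elimination, as we recall by a reduction from \textsc{Clique}. We claim no novelty for starting from that problem, or for the standard count that $\binom k2$ edges can give $k$ nodes degree $k-1$ only by forming a clique. \citet{dippel} show that freeing \emph{all} agents with the fewest edge changes takes polynomial time.

\paragraph{Paper structure.}
Section~\ref{sec:prelim} fixes the terminology. The main theorem is proved in Section~\ref{sec:verify}, and the elimination results in Section~\ref{sec:eliminate}. Section~\ref{sec:conclusions} notes the limits of the method.

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{grandi22}. A \emph{social network} is a finite simple undirected graph $(N,E)$, whose nodes are also called \emph{agents}. A node whose only neighbour is $i$ is a \emph{dependant} of $i$.

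\paragraph{Labellings.}
A \emph{labelling} colours each node red or blue. A colour is the \emph{majority winner} in a set of nodes if strictly more than half of the set has that colour. An agent is \emph{under illusion} if $N$ and the agent's open neighbourhood both have a majority winner, and the two winners differ. In particular, an isolated agent is never under illusion.

\begin{definition}[$q$-majority illusion]
A labelling of $(N,E)$ \emph{induces a $q$-majority illusion} if it puts at least $q|N|$ agents under illusion. A network \emph{admits} a $q$-majority illusion if it has such a labelling.
\end{definition}

We say that a node \emph{sees red} if strictly more than half of its neighbours are red. Illusion requires a global winner, and exchanging the colours does not change who is under illusion. We may thus restrict attention to labellings in which blue wins in $N$. The agents under illusion are then exactly those that see red.

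\section{Verifying Illusion}\label{sec:verify}

Fix a rational $q\in(\frac12,1]$, and consider the following problem.

\begin{quote}
\textsc{$q$-Majority Illusion}:\\
\textit{Input:} A social network $(N,E)$.\\
\textit{Question:} Does $(N,E)$ admit a $q$-majority illusion?
\end{quote}

We reduce from \textsc{Vertex Cover}, which is NP-complete \citep{karp}: given a graph $G=(V,F)$ and an integer $0\le k\le|V|$, decide whether some set of at most $k$ vertices meets every edge. Let $m=|V|+|F|$.

\paragraph{The core.}
Take a set $A$ of $m+4$ new nodes, called \emph{anchors}, and build the following network.
\begin{itemize}
\item Make $A\cup V$ a clique.
\item Give each anchor two dependants.
\item For each edge $uv\in F$, add an \emph{edge node} adjacent to $u$, $v$ and one arbitrary anchor.
\end{itemize}
This network, the \emph{core}, has $s=4m+12$ nodes. Put $t=|A|+k$. Since $k\le m$, we have $s\ge 2t+4$.

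\begin{lemma}\label{lem:core}
$G$ has a vertex cover of size at most $k$ if and only if the core has a labelling with at most $t$ red nodes in which every node sees red.
\end{lemma}

\begin{proof}
Given such a cover, colour it and the anchors red, and all other nodes blue. Each dependant sees red. Each edge node has at least two red neighbours out of three. Each clique node has at least $m+3$ neighbours in $A$ and at most $m+2$ other neighbours, so it sees red too.

Conversely, take such a labelling. All anchors are red, because their dependants see red. Hence at most $k$ nodes of $V$ are red. They form a vertex cover, because each edge node has at least two red neighbours and only one of them is an anchor.
\end{proof}

\paragraph{The padding.}
We will add a cycle of length $\ell$, and then isolated nodes until there are $n$ nodes in all. The largest possible minority should have size $t+\ell$, and the number of agents required to be under illusion should be $s+\ell$. To achieve this, set
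\[
\ell=\left\lfloor\frac{s-q(2t+1)}{2q-1}\right\rfloor,
\qquad n=2(t+\ell)+1 .
\]

\begin{lemma}\label{lem:padding}
We have $\ell\ge3$ and $s+\ell=\lceil qn\rceil\le n$.
\end{lemma}

\begin{proof}
As $q>\frac12$, the number $\ell$ is the largest integer $x$ with $q(2t+2x+1)\le s+x$. This inequality holds for $x=3$, since $q\le1$ and $s\ge2t+4$. So $\ell\ge3$. It holds for $x=\ell$ and fails for $x=\ell+1$, which gives
\[
s+\ell\ \ge\ qn\ >\ s+\ell+1-2q\ \ge\ s+\ell-1 .
\]
Thus $s+\ell=\lceil qn\rceil$, and this is at most $n$ because $q\le1$.
\end{proof}

\paragraph{Encoding of an instance.}
The \emph{encoding} of $(G,k)$ is the disjoint union of the core, a cycle on $\ell$ nodes, and $n-s-\ell$ isolated nodes. It is well defined by Lemma~\ref{lem:padding}. Since $\ell\le s/(2q-1)$ and $q$ is fixed, it can be built in polynomial time.

\begin{theorem}\label{thm:verify}
For every rational $q\in(\frac12,1]$, the problem \textsc{$q$-Majority Illusion} is NP-complete.
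\end{theorem}

\begin{proof}
A labelling can be checked in polynomial time, so the problem is in NP.

The encoding has $n=2(t+\ell)+1$ nodes, and by Lemma~\ref{lem:padding} exactly $\lceil qn\rceil$ of them are not isolated. So it admits a $q$-majority illusion if and only if it has a labelling in which
\begin{enumerate}
\item[(a)] at most $t+\ell$ nodes are red, and
\item[(b)] every node of the core and of the cycle sees red.
\end{enumerate}
Suppose that (a) and (b) hold. A node of degree two sees red only if both its neighbours are red, so the whole cycle is red. This leaves at most $t$ red nodes in the core, and Lemma~\ref{lem:core} gives a vertex cover of size at most $k$.

Conversely, given such a cover, label the core as in Lemma~\ref{lem:core}, the cycle red, and the isolated nodes blue. Then (a) and (b) hold.
\end{proof}

\section{Eliminating Illusion}\label{sec:eliminate}

In this section the labelling is given and the edges may change. An \emph{edit} adds or removes one edge.\footnote{If an edge is counted as two ordered pairs, double the budget below.} Fix a rational $q\in(0,1)$.

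\begin{quote}
\textsc{$q$-Illusion Elimination}:\\
\textit{Input:} A social network $(N,E)$, a labelling that induces a $q$-majority illusion, and a budget $b\le|E|$.\\
\textit{Question:} Can at most $b$ edits leave fewer than $q|N|$ agents under illusion?
\end{quote}

The \textsc{Addition} and \textsc{Removal} variants allow only the corresponding kind of edit. We reduce from \textsc{Clique}, which is NP-complete \citep{karp}: given a graph $G=(V,F)$ on $p$ vertices and an integer $2\le k\le p$, decide whether $G$ has $k$ pairwise adjacent vertices. The \emph{deficit} of a node is its number of red neighbours minus its number of blue neighbours. A node sees red exactly when its deficit is positive.

\paragraph{Two encodings.}
Let $n=\lceil 3p/(q(1-q))\rceil$, so that $qn\ge3p$, $(1-q)n\ge3p$ and $n\ge12p$. Take $V$, a set $X$ of $2p$ red nodes, and a set $Y$ of $\lceil qn\rceil+k-1-p\ge2p$ blue nodes. These are at most $qn+3p\le n$ nodes. Add isolated blue nodes to bring the total to $n$. Join every node of $X$ to every node of $Y$, and finish in one of two ways.
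\begin{itemize}
\item \emph{Removal encoding.} Colour $V$ red and put $G$ on it. Join each $v\in V$ to $k-1$ nodes of $X$ and $\deg_G(v)$ nodes of $Y$.
\item \emph{Addition encoding.} Colour $V$ blue and put the complement $\overline G$ on it. Join each $v\in V$ to $k-1+\deg_{\overline G}(v)$ nodes of $X$.
\end{itemize}
In both encodings, editing a pair $uv$ inside $V$ lowers the deficits of $u$ and $v$ by one if $uv\in F$, and raises them by one otherwise.

\paragraph{Budget and requirement.}
At most $3p$ nodes are red, so blue wins. The deficit is exactly $k-1$ on $V$, at least $2p$ on $Y$, and at most zero elsewhere. Thus the agents under illusion are the $\lceil qn\rceil+k-1$ members of $V\cup Y$, and the task is to lower their number by at least $k$. We set $b=\binom k2$. As $b\le|X||Y|\le|E|$, both encodings are valid inputs.

\begin{lemma}\label{lem:clique}
If $G$ has a $k$-clique, then $b$ removals eliminate the $q$-majority illusion from the removal encoding, and $b$ additions eliminate it from the addition encoding. If at most $b$ edits of any kind eliminate it from either encoding, then $G$ has a $k$-clique.
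\end{lemma}

\begin{proof}
Given a $k$-clique, edit all pairs inside it. These edits are of the stated kind. They bring $k$ deficits from $k-1$ to zero and change no others.

Conversely, let $S\subseteq V\cup Y$ consist of $k$ agents freed from illusion by the edits. Each of them is an endpoint of at least $k-1$ edits that lower its deficit, and of more if it lies in $Y$. But the edits have at most $2b=k(k-1)$ endpoints in total. Hence $S\subseteq V$, there are exactly $\binom k2$ edits, and each lowers the deficits of two members of $S$. So all $\binom k2$ pairs in $S$ belong to $F$.
\end{proof}

An edited network can be checked in polynomial time, so all three problems are in NP. Together with Lemma~\ref{lem:clique}, this proves Theorems~2 and~3 of \citet{grandi22}:

\begin{theorem}\label{thm:eliminate}
For every rational $q\in(0,1)$, the problem \textsc{$q$-Illusion Elimination} and its \textsc{Addition} and \textsc{Removal} variants are NP-complete.
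\end{theorem}

\section{Conclusions}\label{sec:conclusions}

We have reproved the NP-completeness theorems of \citet{grandi22} for their full ranges of $q$. For verification, the main step is to let isolated nodes account for all the agents who may escape illusion. The method has two limits.

\begin{itemize}
\item It needs $q>\frac12$. Each new cycle node raises $n$ by two, and hence $qn$ by $2q$, while supplying one more agent under illusion. The threshold catches up with the supply only if $2q>1$.
\item Its networks are disconnected and contain a large clique. Hardness on restricted classes, such as those studied by \citet{grandi25}, does not follow from this construction.
\end{itemize}

\end{document}
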